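# Distributed Newton Cannot Communicate Less and Resist Byzantine Workers in One Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging local Newton steps solves distributed least squares in one round. It uses one $d$-dimensional vector per worker, and its excess risk is the optimal $d/n$ for every condition number $\kappa$. We prove that a single Byzantine worker makes this impossible. On ill-conditioned problems, every robust one-round protocol with risk $O(d/n)$ must send $\Omega(d^2)$ bits in total, even for i.i.d. Gaussian data.

We then show that a smaller budget can be useless. Suppose that an $\alpha$ fraction of the workers is Byzantine and that the local Hessians agree up to a constant factor. The minimax risk is $\Theta((1+\alpha\kappa)d/n)$ for every total budget from one vector per worker up to $\alpha d^2$ bits, and it drops to $\Theta(d/n)$ at $d^2$ bits. The risks are tight up to constants, and the budgets are stated up to logarithmic factors. In contrast, two rounds attain risk $O(d/n)$ with $\tilde O(d)$ bits per worker.

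The lower bounds allow arbitrary encoders, shared randomness and unlimited computation. They imply that no aggregation rule can remove the condition number from the excess risk of the COMRADE algorithm of Ghosh, Maity and Mazumdar.

## 1 Introduction

When a data set is spread over many worker machines, the time to fit a model is often dominated by communication with the center machine. Second order methods such as DANE [3] and GIANT [2] save communication by letting each worker precondition with its own Hessian. The Hessian is never transmitted, so a message is no longer than a gradient. A second concern is that some workers may be Byzantine, meaning that they send arbitrary messages in a coordinated way.

Ghosh, Maity and Mazumdar [1] addressed both concerns with COMRADE. Each worker sends only its local Newton direction, once per iteration, and the center averages the directions of smallest norm. Their guarantee requires the Byzantine fraction to satisfy $\alpha\lesssim1/\sqrt\kappa$, and their squared error floor contains the factor $\kappa\alpha^2$. The condition number, which Newton's method is meant to remove, thus returns with the Byzantine workers. They conjectured that a more elaborate defense would improve this dependence [1, Remark 5]. They also argued that the second exchange in each iteration of GIANT is unnecessary.

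The difficulty is geometric. The damage done by a false direction is measured in the Hessian norm, which every worker knows approximately but the center does not. One might hope that a short sketch of the Hessian, or a better encoding of the direction, would close the gap. We show that in one round nothing of this kind works.

**Our Contributions:** We study least squares with $m\le d$ workers, $s\gtrsim d$ samples per worker and $n=ms$. Each worker sends $B$ bits. Let $\Lambda=\ln(\kappa n)$. When the local Hessians agree up to a constant factor, we prove that the one-round minimax risk is of order

$$
\begin{cases}
(1+\alpha\kappa)\,d/n & \text{if } Cd\Lambda\le B\le c\,\alpha d^2/(m\Lambda^6),\\[2pt]
d/n & \text{if } B\ge Cd^2\Lambda/m .
\end{cases}
$$

For constant $\alpha$, the two ranges meet up to logarithmic factors. The workers must either send, between them, about as many bits as a full Hessian, or pay the entire factor $\kappa$. The same dichotomy holds for i.i.d. data when $m$ and $s/d$ are bounded.

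For i.i.d. data and all $m,s,\alpha$ in our range, we prove that the risk is at least of order $(d/n)\min\{\alpha\kappa,d^2/(mB)\}$. So when $\kappa\gg m$, one Byzantine worker raises the total cost of the optimal rate from $\tilde O(md)$ to $\tilde\Theta(d^2)$ bits.

Finally, we identify two ways around the barrier. A second round removes it entirely. For i.i.d. data and bounded $m$, short messages become free of $\kappa$ once $s$ reaches $d^2$, and this threshold is sharp up to logarithmic factors.

The main technical obstacle is that the problem is easy under either constraint alone. It is easy with Byzantine workers and long messages, and it is easy with honest workers and short messages. Our proof links the constraints by showing that a robust decoder can respond to each worker in only $O(mB/d)$ directions, up to a small residual.

**Related Work:** *Second order and one-round methods:* Averaging of local solutions is analyzed in [4, 5]. The closest lower bound is that of Arjevani and Shamir [6]. They construct well-conditioned quadratics with different minimizers on which one round with $o(d^2)$ bits cannot improve on a local solution. Their instances are not statistical and have no Byzantine workers. In our model, short messages are optimal when all workers are honest, and with Byzantine workers the center can be forced to do far worse than a local solution.

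*Byzantine robust optimization:* One-round median methods appear in [7, 8], and near-optimal Euclidean rates appear in [9]. Hsu and Sabato [10] select among local least squares solutions using the local covariance matrices, which avoids $\kappa$ but requires access to those matrices. Xu, Chen and Wang [11] let the workers evaluate each other's Newton candidates in further rounds. Gaucher, Dieuleveut and Hendrikx [12] give accelerated and preconditioned multi-round methods. The lower bounds of [13] come from heterogeneity and hold with unlimited communication. Unknown covariance is also known to obstruct affine-equivariant [16], computationally efficient [17] and private [18] estimation. We know of no earlier communication lower bound that ties Byzantine robustness to the condition number.

*Techniques:* We use the identity behind the van Trees inequality [19], which has been applied to communication constraints in [20]. Integration by parts over a prior on the covariance is used for privacy lower bounds in [21]. Our aggregation rule is the minimum-eigenvalue subset rule of [14], run in a sketched norm. The use of correlated sampling to make estimates agree comes from work on replicability [22].

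**Organization:** Section 2 sets up the problem. Section 3 gives the one-round upper bounds, and Section 4 gives the lower bounds, which are the main results. Section 5 treats a second round and large local samples. The proofs are in the appendices.

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_H^2=x^\top Hx$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Problem Formulation

Worker $i\in[m]$ holds $s$ independent samples

$$x\sim\mathcal N(0,H_i),\qquad y=\langle x,w^*\rangle+\mathcal N(0,1).$$

The unknown parameters satisfy $\|w^*\|\le\sqrt\kappa$ and $I\preceq H\preceq\kappa I$. We consider two models.

* In the **i.i.d. model**, $H_i=H$ for all $i$.
* In the **similar model**, the $H_i$ are arbitrary subject to $H/2\preceq H_i\preceq2H$. Spectral closeness of this type drives the analyses in [1, 2].

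The loss of an estimate $\hat w$ is $\|\hat w-w^*\|_H^2$. Up to a constant factor, this is its excess risk under the squared loss.

**Definition 1.** In a *one-round protocol*, worker $i$ sends a $B$-bit message that is an arbitrary function of its data, its private coins and a shared random seed $\omega$. The center outputs a function $\hat w$ of $\omega$ and the messages. The *risk* is

$$\sup_{w^*,H,(H_i)}\ \max_{|\mathcal B|\le\alpha m}\ \mathbb E\Big[\max_{\text{messages of }\mathcal B}\|\hat w-w^*\|_H^2\Big].$$

The infimum over protocols is denoted by $\mathcal R_{\rm iid}(B)$ or $\mathcal R_{\rm sim}(B)$. Clearly $\mathcal R_{\rm iid}\le\mathcal R_{\rm sim}$.

Thus the Byzantine set $\mathcal B$ is fixed in advance, and its members know the instance and the honest messages. This is the usual omniscient adversary [8, 15]. Secret coins at the center would not help, because averaging the output over them cannot increase a convex loss.

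**Assumption 1.** Throughout, $m\le d$, the number $\alpha m$ is an integer in $[1,m/4]$, $\kappa\ge3$ and $B\ge d$. For a large universal constant $C_0$, we have $s\ge C_0d$ and $d\ge C_0\Lambda$.

Let $\hat H_i$ be the empirical Hessian of worker $i$, and let $p_i$ be its least squares solution. Its local Newton direction at a point $w$ is $w-p_i$.

## 3 One Round Can Resist Byzantine Workers, at a Price

In Algorithm 1, each worker sends its Newton step together with $q$ random *probes* of its Hessian. The center looks for a large set of workers whose steps are close together, as judged by the probes of that same set.

> **Algorithm 1** (parameter $q\ge0$)
>
> 1. *Worker $i$* sends $p_i$ and $q$ independent probes drawn from $\mathcal N(0,\hat H_i)$, using $C\Lambda$ bits per coordinate.
> 2. *The center* considers each $S\subset[m]$ of size $(1-\alpha)m$. Let $\bar p_S$ be the mean of the reported steps in $S$, and let $D_S$ have columns $p_i-\bar p_S$, $i\in S$. Let $Q_S$ have the probes from $S$ as its rows. If $q=0$, let $Q_S=I$.
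> 3. It chooses $S$ to minimize $\|Q_SD_S\|$. It outputs $\bar p_S$ if $\|\bar p_S\|\le2\kappa$, and $0$ otherwise.

### 3.1 Theoretical Guarantee

**Theorem 1.** Algorithm 1 gives the following bounds.

(a) If $B\ge Cd\Lambda$, then $\mathcal R_{\rm sim}(B)\le C(1+\alpha\kappa)\,d/n$, using $q=0$.

(b) If $B\ge Cd^2\Lambda/m$, then $\mathcal R_{\rm sim}(B)\le Cd/n$, using $q=\lceil Cd/m\rceil$.

**Remark 1.** Part (a) ignores the Hessian, while part (b) transmits a full spectral approximation of it. The search over $S$ takes time exponential in $m$. We use the algorithm only to locate the information-theoretic limit.

## 4 One Round Cannot Communicate Less and Resist Byzantine Workers

We first show that the budget in Theorem 1(b) is necessary.

**Theorem 2.** For every $B$,

$$\mathcal R_{\rm iid}(B)\ \ge\ c\,\frac dn\Big(1+\min\Big\{\alpha\kappa,\ \frac{d^2}{mB}\Big\}\Big).$$

**Remark 2.** Take a single Byzantine worker, any $K\ge1$, and $\kappa\ge CKm$. Then risk $Kd/n$ requires $mB\ge cd^2/K$, however large the local samples are.

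Theorem 2 leaves open that a moderate budget could bound the risk independently of $\kappa$. Our main theorem rules this out.

**Theorem 3.**

(a) If $mB\le c\,\alpha d^2/\Lambda^6$, then $\mathcal R_{\rm sim}(B)\ge c(1+\alpha\kappa)\,d/n$.

(b) If $mB\le c\,d^3/(n\Lambda^6)$, then $\mathcal R_{\rm iid}(B)\ge c(1+\alpha\kappa)\,d/n$.

**Remark 3.** These bounds match Theorem 1(a) up to a constant. Since the hypotheses involve $\kappa$ only through $\Lambda$, the condition number may exceed every polynomial in $d$. For example, take four workers, one of them Byzantine, with i.i.d. data and $s=C_0d$. Let $B=d^{1.9}$ and $\kappa=d^{100}$, with $d$ large. Every honest worker holds an estimate of risk $O(1)$, yet the center cannot achieve risk below $cd^{100}$.

The proof has three steps.

1. Fix the messages outside a group of $\alpha m$ workers. Every output that the group can cause must be accurate, so differences of such outputs are nearly orthogonal to the top eigenspace of $H$. Specifying one such direction costs $\Omega(d)$ bits. Hence the group, even when it is honest, can move the output in only $k\approx mB/d$ directions, up to a small residual.
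2. A good estimator must respond to the labels in $\Omega(d)$ directions. If it can use only $k$ directions at a time, its Euclidean error grows by a factor $d/k$. This gives Theorem 2.
3. We give $H$ a geometric spectrum and rotate neighboring eigenspaces into each other. An estimator with so few directions cannot follow the rotation, so its error per coordinate is nearly the same in neighboring eigenspaces. The error therefore spreads to the top eigenspace, where it is multiplied by $\kappa$. This gives Theorem 3.

For quadratic losses, the bound also covers any number of iterations of COMRADE.

**Corollary 1.** Consider any method in which honest worker $i$ answers each iterate $w_t$ with its Newton direction $w_t-p_i$, where $p_i$ is stored with $C\Lambda$ bits per coordinate. Suppose that $m\Lambda^7\le c\alpha d$ in the similar model, or that $m^2s\Lambda^7\le cd^2$ in the i.i.d. model. Then the risk is at least $c(1+\alpha\kappa)d/n$, for every aggregation rule, choice of step sizes and number of iterations.

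**Remark 4.** This answers the question in [1, Remark 5] when accuracy is measured by the objective value. Let $b=\alpha m$. In the range of Corollary 1, the risk $O(d/s)$ of a single honest worker is attainable if and only if $\alpha\lesssim\sqrt{b/\kappa}$. So the condition $\alpha\lesssim1/\sqrt\kappa$ can be relaxed by a factor $\sqrt b$ and no further. The obstruction does not apply to Euclidean distance, for which the proof of Theorem 1(a) gives squared error $O(d/n)$.

## 5 A Second Round or More Data Can Restore Short Messages

Suppose that Algorithm 1 collects the steps in a first round and freshly drawn probes in a second round. The adversary knows everything except coins that have not yet been tossed.

**Theorem 4.** With $q=\lceil C\Lambda\rceil$, this two-round protocol uses $O(d\Lambda^2)$ bits per worker and has risk at most $Cd/n$ in the similar model.

**Remark 5.** For constant $\alpha$, the second round is therefore worth a factor $\kappa$ in risk, or a factor $\tilde\Theta(d/m)$ in communication. Its only purpose is to make the Byzantine workers commit before they see the probes. The same proof works in one round if the probes can be kept secret. The lower bounds thus depend on the adversary's access to the honest messages.

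The next result shows that Theorem 3(b) needs a restriction on the sample size.

**Theorem 5.** If $s\ge Cm^2d^2$ and $B\ge Cd\Lambda^2$, then

$$\mathcal R_{\rm iid}(B)\le Cm^4\,\frac dn\Big(1+\frac{d^2\Lambda}{B}\Big).$$

**Remark 6.** Let $m$ be bounded. For $s\ge Cm^2d^2$, Theorems 1(a) and 5 show that the whole trade-off in Theorem 2 is tight up to a factor $\Lambda$. For $B=Cd\Lambda^2$, the risk is $\Theta(\kappa d/n)$ when $s\lesssim d^2/\Lambda^8$, and it is $O(d^2/n)$ when $s\gtrsim d^2$.

## 6 Conclusion and Future Work

One round, short messages and a risk free of the condition number cannot in general be combined with Byzantine robustness. We determined the budget needed for the optimal rate up to a logarithmic factor. For constant $\alpha$ in the similar model, we also determined the minimax risk for all $B\ge Cd\Lambda$ outside a polylogarithmic window.

For small $\alpha$, and for i.i.d. data with large $m$ or $s/d$, a gap remains between the budgets in Theorem 3 and $mB\approx d^2$. Theorem 2 applies in this gap, but we do not know the exact risk throughout it.

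# Appendix

We use two standard Gaussian bounds.

**Fact 1** ([24, Corollary 5.35]). Let $A$ be a $u\times v$ standard Gaussian matrix. With probability at least $1-2e^{-x^2/2}$, its singular values lie within $\sqrt v+x$ of $\sqrt u$. In that case

$$\|A^\top A-uI\|\le2\sqrt u(\sqrt v+x)+(\sqrt v+x)^2.$$

**Fact 2** ([25, Lemma 1]). For independent standard Gaussians $z_i$ and weights $a_i\ge0$,

$$\mathbb P\Big(\sum_ia_i(z_i^2-1)\le-2\|a\|\sqrt x\Big)\le e^{-x}.$$

Put $\varepsilon_0=(\kappa n)^{-10}$. By Assumption 1, each quantity of the form $(\kappa n)^Ce^{-cd}$ below is at most $\varepsilon_0$.

Replacing an output of norm greater than $2\kappa$ by $0$ never increases the loss. Indeed, such an output has loss greater than $\kappa^2$, while $\|w^*\|_H^2\le\kappa^2$. So we may always assume

$$\|\hat w\|\le2\kappa,\qquad\|\hat w-w^*\|\le3\kappa,\qquad\|\hat w-w^*\|_H^2\le9\kappa^3.\tag{1}$$

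In the upper bounds, we may therefore ignore events of probability $O(\varepsilon_0)$.

## Appendix A: Analysis of Section 3

Fix a set $G$ of $(1-\alpha)m$ honest workers. By Fact 1, we may assume that $H/4\preceq\hat H_i\preceq4H$ for all $i\in G$. We condition on the features.

The vectors $H^{1/2}(p_i-w^*)$, $i\in G$, are then independent centered Gaussians with covariance at most $(4/s)I$. Let $E$ be the matrix with these columns. For unit vectors $u,v$, the variable $u^\top Ev$ is Gaussian with variance at most $4/s$. A union bound over $1/4$-nets, which contain at most $9^{d+m}$ pairs, gives $\|E\|\le C\sqrt{d/s}$ except with probability $e^{-d}$.

Centering the columns does not increase the norm, and their mean has covariance at most $(C/n)I$. Hence, except with probability $2e^{-d}$,

$$\|H^{1/2}D_G\|\le\|E\|\le C\sqrt{d/s},\qquad\|\bar p_G-w^*\|_H\le C\sqrt{d/n}.\tag{2}$$

**Lemma 1.** Every $S$ of size $(1-\alpha)m$ satisfies

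$$\|\bar p_S-\bar p_G\|_H\le2\sqrt{\alpha/m}\,\big(\|H^{1/2}D_S\|+\|H^{1/2}D_G\|\big).$$

*Proof.* Let $A=S\cap G$, so $|A|\ge m/2$ and $|S\setminus A|\le\alpha m$. The columns of $D_S$ sum to zero, so $\bar p_S-\bar p_A=D_S\mathbf 1_{S\setminus A}/|A|$. The same identity holds for $G$. Now apply the triangle inequality. ∎

**Lemma 2.** Let $\mathcal V$ be a subspace that is independent of the probes given the features. Suppose that $qm\ge C(\dim\mathcal V+m+\Lambda)$. Then, except with probability $\varepsilon_0$,

$$\tfrac1{16}\,qm\,\|x\|_H^2\le\|Q_Ax\|^2\le5qm\,\|x\|_H^2$$

for all $x\in\mathcal V$ and all $A\subset G$ with $|A|\ge m/2$.

*Proof.* If $\|x\|_H=1$, then $\|Q_Ax\|^2/(q|A|)$ is an average of squares of independent centered Gaussians with variances in $[1/4,4]$. By Bernstein's inequality, it is within $1/16$ of its mean except with probability $2e^{-cqm}$. Take a union bound over the at most $2^m$ sets $A$ and a $1/4$-net of the $H$-unit sphere of $\mathcal V$. Passing from the net to the sphere at most doubles the deviation of a quadratic form. ∎

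Except with probability $\varepsilon_0$, all honest coordinates are at most $(\kappa n)^C$ in absolute value. So $C\Lambda$ bits represent them to accuracy $\varepsilon_0$. Since $\|x\|\le\|x\|_H\le\sqrt\kappa\|x\|$, rounding changes only the constants in (2) and Lemma 2.

**Proof of Theorem 1.** Let $S$ be the chosen set.

(a) By minimality, $\|H^{1/2}D_S\|\le\sqrt\kappa\|D_S\|\le\sqrt\kappa\|D_G\|\le C\sqrt{\kappa d/s}$. Now use Lemma 1 and (2).

(b) Apply Lemma 2 with $\mathcal V=\mathbb R^d$. Then

$$c\sqrt{qm}\,\|H^{1/2}D_S\|\le\|Q_{S\cap G}D_S\|\le\|Q_SD_S\|\le\|Q_GD_G\|\le C\sqrt{qm}\,\|H^{1/2}D_G\|.\tag{3}$$

Again use Lemma 1 and (2). ∎

## Appendix B: Analysis of Section 4

Fix a one-round protocol satisfying (1). Let $R$ be its risk plus $\varepsilon_0$. Partition the workers into $g=\lceil1/\alpha\rceil\le2/\alpha$ groups of size at most $\alpha m$. Group $j$ holds $n_j\le\alpha n$ samples.

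**The prior.** Let $\ell=\lceil\ln\kappa\rceil\le\Lambda$. Split $[d]$ into blocks $I_0,\dots,I_\ell$ whose sizes satisfy $d_0,d_\ell\ge d/4$ and $d_t\ge d/(4\ell)$ for all $t$. Let $U$ be a Haar orthogonal matrix with columns $u_a$. Put

$$P_t=\sum_{a\in I_t}u_au_a^\top,\qquad H=\sum_{t=0}^\ell\kappa^{t/\ell}P_t.$$

Independently, draw the coordinates of $w^*$ i.i.d. from the density $\rho^{-1}\cos^2(\pi x/(2\rho))$ on $[-\rho,\rho]$, where $\rho=\sqrt{\kappa/d}$. This density has Fisher information $\pi^2/\rho^2$. Write $\theta=(U,w^*,\omega)$.

Each group has independent *generating vectors* $\xi\sim\mathcal N(0,H)$.

* In the i.i.d. model, these are the features of the group.
* In the similar model, the group draws $100d$ generating vectors. All its workers use the empirical second moment matrix of these vectors as their $H_i$. By Fact 1, this matrix lies between $H/2$ and $2H$ except with probability $2e^{-d/2}$.

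In both cases, the groups are independent given $\theta$, and the law of the data depends on $U$ only through the generating vectors. By (1), the expected loss under this prior is at most $R$ when the messages of any one group are chosen adversarially.

**The smoothed estimator.** Given $\theta$, make two independent copies of every group, including its generating vectors and private coins. There are $2^g$ ways to choose one copy of each group. Run the center on each choice, and let $\bar w$ be the average of the outputs. Put $e=\bar w-w^*$.

From now on, "group $j$" means both copies. Let $M_j$ be its messages, and let $M_{-j}$ be all the other messages. The estimator $\bar w$ is a function of $\omega$ and $2mB$ bits, and it satisfies (1). By convexity,

$$\mathbb E\max_{M_j}\|e\|_H^2\le R\quad\text{for every }j.\tag{4}$$

Apart from this maximum, all messages below are honest. Each group has at most $N$ generating vectors, where

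$$N=2\alpha n\ \text{ in the i.i.d. model},\qquad N=200d\ \text{ in the similar model}.$$

Let $\mathbb E_j$ integrate out group $j$, with $\theta$ and the other groups fixed. Define

$$V=\mathbb E\|e\|^2\le R,\qquad\delta_j=e-\mathbb E_je,\qquad J=\sum_j\mathbb E\|\delta_j\|^2.$$

Finally, let $Y_j=\sum(y-\langle x,w^*\rangle)x$, summed over the samples of group $j$. Let $Y_0$ be the gradient of the log prior density at $w^*$. Then

$$\mathbb E_jY_j=0,\qquad\mathbb E_jY_jY_j^\top=2n_jH,\qquad\mathbb EY_0Y_0^\top=(\pi^2d/\kappa)I.\tag{5}$$

### B.1 Analysis

**Lemma 3.** We have $d_0=\sum_{j=0}^g\mathbb E\langle e,P_0Y_j\rangle$. Consequently $R\ge V\ge cd/n$.

*Proof.* Given $U$ and $\omega$, the vector $\sum_{j=0}^gY_j$ is the gradient in $w^*$ of the log joint density of $w^*$ and the data. The prior vanishes on the boundary of its support. The estimator $\bar w$ is a bounded function of the data and coins. Integration by parts in $w^*$ therefore gives

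$$\mathbb E\Big[e\Big(\sum_{j=0}^gY_j\Big)^{\!\top}\,\Big|\,U,\omega\Big]=I.$$

Taking the trace against $P_0$ proves the identity.

The $Y_j$ are uncorrelated given $U$, and $HP_0=P_0$. So (5) gives $\mathbb E\|P_0\sum_jY_j\|^2=d_0(2n+\pi^2d/\kappa)$. By Cauchy–Schwarz, $V\ge d_0/(2n+\pi^2d/\kappa)$. ∎

In particular, the risk of the protocol is at least $R/2$. It suffices to bound $R$ from below.

**Lemma 4.** We have $J\le R$ and $J\le C\Lambda V$.

*Proof.* Given $\theta$, write the error of the original protocol in its Hoeffding decomposition [26], $\hat w-w^*=\sum_{S\subset[g]}h_S$. Here $h_S$ depends only on the groups in $S$, and it has mean zero in each of them. Put $a_S=\mathbb E\|h_S\|^2$. Then $\sum_Sa_S\le\min\{R,9\kappa^2\}$.

Smoothing replaces $h_S$ by the average of its $2^{|S|}$ versions, one for each choice of copies. All these terms are mutually orthogonal. Hence

$$V=\sum_S2^{-|S|}a_S,\qquad J=\sum_S|S|\,2^{-|S|}a_S.$$

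This gives $J\le R$. It also gives $J\le tV+9\kappa^2t2^{-t}$ for every $t\ge2$. Take $t=C\Lambda$ and use $V\ge cd/n$. ∎

The next lemma is where robustness and the bit budget are combined. Put $k=\lceil200mB/d\rceil+1\le CmB/d$.

**Lemma 5.** For each $j$ there is an orthogonal projector $\Pi_j$ of rank at most $k$, depending only on $(\theta,M_{-j})$, such that

$$\mathbb E\|(I-\Pi_j)e\|^2\le r^2,\qquad\text{where } r^2:=73R/\kappa.$$

*Proof.* We may assume $k<d$. Put $k'=k-1$. For $\Sigma\succeq0$, let $\psi(\Sigma)$ be the sum of all its eigenvalues except the $k'$ largest.

Let $\mathcal K$ be the finite set of values of $\bar w$ as $M_j$ ranges over all strings. Among the covariance matrices of probability distributions on $\mathcal K$, let $\Sigma^*$ maximize $\psi$. Both $\mathcal K$ and $\Sigma^*$ depend only on $(\omega,M_{-j})$.

Let $\Pi_j$ project onto the span of $\mathbb E_je$ and the top $k'$ eigenvectors of $\mathbb E_j\delta_j\delta_j^\top$. The honest conditional law of $\bar w$ is supported on $\mathcal K$, so

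$$\mathbb E_j\|(I-\Pi_j)e\|^2\le\psi(\Sigma^*).\tag{6}$$

A variance is at most the second moment about $w^*$, and $H\succeq\kappa P_\ell$. Therefore

$$\operatorname{tr}(P_\ell\Sigma^*)\le\kappa^{-1}\max_{M_j}\|e\|_H^2.\tag{7}$$

It remains to compare $\psi(\Sigma^*)$ with $\operatorname{tr}(P_\ell\Sigma^*)$. Fix $\omega$. The range of $P_\ell$ is uniformly distributed, so we may realize it as the row space of a $d_\ell\times d$ standard Gaussian matrix $\Gamma$.

Consider a fixed $\Sigma$ with $\psi(\Sigma)>0$. Obtain $\Sigma'\preceq\Sigma$ by capping all eigenvalues at the $k'$-th largest, and put $\sigma=\operatorname{tr}\Sigma'$. Then $\sigma\ge\psi(\Sigma)$ and $\|\Sigma'\|\le\sigma/k'$. The variable $\operatorname{tr}(\Gamma\Sigma'\Gamma^\top)$ is a weighted sum of squared Gaussians. Its weights sum to $d_\ell\sigma$, and their squares sum to at most $d_\ell\sigma^2/k'$. By Fact 2,

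$$\mathbb P\big(\operatorname{tr}(\Gamma\Sigma'\Gamma^\top)\le d_\ell\sigma/2\big)\le e^{-d_\ell k'/16}\le e^{-3mB}.$$

By Fact 1, $\Gamma^\top\Gamma\preceq9dP_\ell$ except with probability $2e^{-d/2}$. When neither failure occurs,

$$\operatorname{tr}(P_\ell\Sigma)\ge\frac{d_\ell\sigma}{18d}\ge\frac{\psi(\Sigma)}{72}.$$

Given $\omega$, the matrix $\Sigma^*$ takes at most $2^{2mB}$ values. A union bound shows that $\psi(\Sigma^*)\le72\operatorname{tr}(P_\ell\Sigma^*)$ for all of them, except with probability $3e^{-d/2}$. In all cases $\psi(\Sigma^*)\le4\kappa^2$ by (1). Combining this with (4), (6) and (7) gives

$$\mathbb E\|(I-\Pi_j)e\|^2\le72R/\kappa+12\kappa^2e^{-d/2}\le73R/\kappa,$$

where the last step uses Lemma 3. ∎

Write $\Pi_j^\perp=I-\Pi_j$. Since $\Pi_j$ commutes with $\mathbb E_j$, each $x\in\{e,\mathbb E_je,\delta_j\}$ satisfies

$$\mathbb E\|x\|^2\le V,\qquad\mathbb E\|\Pi_j^\perp x\|^2\le r^2.\tag{8}$$

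**Lemma 6.** We have $d^2\le Cn\,(kJ+gd\,r^2)$.

*Proof.* Let $j\ge1$. Given $\theta$, the projector $\Pi_j$ is independent of $Y_j$. So (5) gives $\mathbb E\|\Pi_jP_0Y_j\|^2\le2n_jk$ and $\mathbb E\|P_0Y_j\|^2\le2n_jd$. Since $\mathbb E_jY_j=0$,

$$
\begin{aligned}
\mathbb E\langle e,P_0Y_j\rangle&=\mathbb E\langle\delta_j,\Pi_jP_0Y_j\rangle+\mathbb E\langle\Pi_j^\perp\delta_j,P_0Y_j\rangle\\
&\le\sqrt{2n_jk\,\mathbb E\|\delta_j\|^2}+r\sqrt{2n_jd}.
\end{aligned}
$$

By Cauchy–Schwarz, the sum over $j\ge1$ is at most $\sqrt{2nkJ}+r\sqrt{2gnd}$. The term $j=0$ is at most $\pi d\sqrt{V/\kappa}\le r\sqrt{nd}$. Now apply Lemma 3 and $d_0\ge d/4$. ∎

**Proof of Theorem 2.** Lemma 6 and $J\le R$ give $d^2\le CnR\,(k+gd/\kappa)$. Thus $R\ge c(d/n)\min\{d/k,\kappa/g\}$. Use $k\le CmB/d$, $g\le2/\alpha$ and $R\ge cd/n$. ∎

For Theorem 3 we need a much better bound on $V$ than $V\le R$. The intermediate eigenspaces provide it.

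**Lemma 7.** Suppose that $gNk\Lambda^6\le cd^2$ for a sufficiently small $c$. Then $V\le C\Lambda^4g^2(N/d)\,r^2$.

*Proof.* **Step 1: A rotation identity.** For a generating vector $\xi$, put $z=H^{-1/2}\xi$. Let $W_j=\sum(zz^\top-I)$, summed over the generating vectors of group $j$, and let $W=\sum_jW_j$. Write $e_a=\langle u_a,e\rangle$.

Fix $a\in I_t$ and $b\in I_{t+1}$. Rotate these two columns of $U$ by an angle $\phi$, so that $u_a'=u_b$ and $u_b'=-u_a$ at $\phi=0$. Hold the data, the coins and $w^*$ fixed, so that $e$ is fixed. The derivative of $e_ae_b$ is $e_b^2-e_a^2$. Since $\det H$ is constant, the derivative of the log likelihood is

$$-\big(\kappa^{-t/\ell}-\kappa^{-(t+1)/\ell}\big)\sum_\xi\langle u_a,\xi\rangle\langle u_b,\xi\rangle=-\gamma\,u_a^\top Wu_b,$$

where $\gamma=\kappa^{1/(2\ell)}-\kappa^{-1/(2\ell)}\in(0,2)$.

By invariance of Haar measure, $\mathbb E[e_ae_b]$ does not depend on $\phi$. We may differentiate under the integral because $e$ is bounded and the likelihood is Gaussian. Hence

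$$\mathbb Ee_b^2-\mathbb Ee_a^2=\gamma\,\mathbb E[e_ae_b\,u_a^\top Wu_b].$$

Put $v_t=\mathbb E\|P_te\|^2/d_t$. Summing over $a$ and $b$ gives

$$d_td_{t+1}(v_{t+1}-v_t)=\gamma\,\mathbb E\langle P_te,WP_{t+1}e\rangle.$$

We have $V\le d\max_tv_t$, and $dv_\ell\le4R/\kappa\le r^2$ by (4). Telescoping from $t=\ell$ yields

$$V\le r^2+\frac{32\ell^2}{d}\sum_{j=1}^gT_j,\qquad T_j:=\sum_{t<\ell}\big|\mathbb E\langle P_te,W_jP_{t+1}e\rangle\big|.\tag{9}$$

**Step 2: The contribution of one group.** Fix $j$ and define

$$\beta(x,y)=\sum_{t<\ell}|\langle P_tx,W_jP_{t+1}y\rangle|.$$

Expand $e=\mathbb E_je+\delta_j$ in $T_j$. The terms with $\mathbb E_je$ on both sides have mean zero, because $\mathbb E_jW_j=0$. Therefore

$$T_j\le\mathbb E\,\beta(\delta_j,e)+\mathbb E\,\beta(\mathbb E_je,\delta_j).\tag{10}$$

Let $\mathcal V_t$ be the sum of the ranges of $P_t\Pi_j$ and $P_{t+1}\Pi_j$. It has dimension at most $2k$, and it is independent of $W_j$ given $\theta$. The hypothesis implies $k\Lambda\le d\le N$.

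Apply Fact 1 with $x=C\sqrt\Lambda$ on each $\mathcal V_t$ and on $\mathbb R^d$. Except with probability $(\kappa n)^{-40}$, the compression of $W_j$ to every $\mathcal V_t$ has norm at most $C\sqrt{Nk\Lambda}$, and $\|W_j\|\le C\sqrt{Nd}$.

On this event, use

$$\beta(x,y)\le\beta(\Pi_jx,\Pi_jy)+\beta(\Pi_j^\perp x,y)+\beta(\Pi_jx,\Pi_j^\perp y).$$

Since $\sum_t\|P_tx\|\,\|P_{t+1}y\|\le\|x\|\,\|y\|$, we obtain for all $x,y$ that

$$\beta(x,y)\le C\sqrt{Nk\Lambda}\,\|x\|\,\|y\|+C\sqrt{Nd}\,\big(\|\Pi_j^\perp x\|\,\|y\|+\|x\|\,\|\Pi_j^\perp y\|\big).$$

Off this event, the integrand in (10) is at most $36\kappa^2\|W_j\|$. Since $\mathbb E\|W_j\|^2\le2Nd^2$, Cauchy–Schwarz bounds that contribution by $\varepsilon_0$. Using (8), we conclude that

$$T_j\le C\sqrt{Nk\Lambda\,V\,\mathbb E\|\delta_j\|^2}+C\sqrt{Nd}\;r\sqrt V+\varepsilon_0.$$

**Step 3: Summing over the groups.** By Lemma 4,

$$\sum_j\big(\mathbb E\|\delta_j\|^2\big)^{1/2}\le\sqrt{gJ}\le C\sqrt{g\Lambda V}.$$

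Substitute into (9). The terms with $\varepsilon_0$ are absorbed by $r^2\ge cd/(\kappa n)$, so

$$V\le2r^2+\frac{C\Lambda^3\sqrt{gNk}}{d}\,V+C\Lambda^2g\sqrt{N/d}\;r\sqrt V.$$

By hypothesis, the coefficient of $V$ on the right is at most $1/2$. Solving for $\sqrt V$ and using $N\ge d$ proves the lemma. ∎

**Proof of Theorem 3.** In the similar model $gN\le400d/\alpha$, and in the i.i.d. model $gN\le4n$. Since $k\le CmB/d$, each hypothesis of the theorem implies that of Lemma 7. Lemmas 4 and 7 then give

$$kJ\le Ck\Lambda V\le C\,\frac{gNk\Lambda^5}{d^2}\,gd\,r^2\le Cgd\,r^2.$$

Lemma 6 becomes $d^2\le Cngd\,R/\kappa$. Hence $R\ge c\,\alpha\kappa\,d/n$. Combine this with Lemma 3. ∎

**Proof of Corollary 1.** Define a one-round protocol in which worker $i$ sends its stored $p_i$ and the center simulates all iterations. Any attack on this protocol is also an attack on the iterative method: the Byzantine workers choose false vectors $p_i$ in the first iteration and then answer consistently with them. Apply Theorem 3 with $B=Cd\Lambda$. ∎

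## Appendix C: Analysis of Section 5

**Proof of Theorem 4.** Let $\mathcal V$ be the span of the $m$ steps reported in the first round. The honest probes are drawn afterwards. So Lemma 2 applies conditionally on the first round, with $\dim\mathcal V\le m$. The columns of $D_S$ and $D_G$ lie in $\mathcal V$, so (3) holds. Lemma 1 and (2) complete the proof. ∎

**Proof of Theorem 5.** We use correlated sampling [23]. A single random seed assigns to every probability density on $\mathbb R^d$ a sample from that density. The samples of any two densities differ with probability at most twice their total variation distance.

Let $\tau^2=C_1m^2d/s$ for a large constant $C_1$. Put

$$\mu_i=\mathcal N(p_i,\tau^2\hat H_i^{-1}),\qquad\mu=\mathcal N(w^*,\tau^2H^{-1}).$$

Let $L=\min\{d,\lfloor B/(Cd\Lambda)\rfloor\}$, which is at least a large multiple of $\Lambda$. Using $L$ independent shared seeds, worker $i$ draws $z_{i,1},\dots,z_{i,L}$ from $\mu_i$. It sends them with the rounding of Appendix A. For each $t\in[L]$, the center accepts a vector if more than half of the workers report it in position $t$. It outputs the average of the accepted vectors, or $0$ if there are none, and it enforces (1).

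By Fact 1 and (2), we may assume that every $i\in G$ satisfies

$$\|H^{-1/2}\hat H_iH^{-1/2}-I\|\le C\sqrt{d/s},\qquad\|p_i-w^*\|_H\le C\sqrt{d/s}.$$

The formula for the divergence between Gaussians gives $\mathrm{KL}(\mu\,\|\,\mu_i)\le C(d^2/s+d/(s\tau^2))$. By Pinsker's inequality, $\mathrm{TV}(\mu,\mu_i)\le1/(40m)$. So, given the data, all workers in $G$ agree in each position with probability at least $0.95$, independently across positions. At least $L/2$ vectors are therefore accepted, except with probability $e^{-cL}\le\varepsilon_0$.

Every accepted vector was reported by some worker in $G$. Assign each accepted position to one such worker, and let $A_i$ be the set of positions assigned to $i$. By Fact 1, we may assume that for every $i\in G$ the matrix with columns $H^{1/2}(z_{i,t}-p_i)$, $t\in[L]$, has norm at most $C\tau\sqrt d$. Whatever the Byzantine workers send,

$$\|\hat w-w^*\|_H\le C\sqrt{d/s}+\frac{C\tau\sqrt d}{L}\sum_{i\in G}\sqrt{|A_i|}\le C\sqrt{d/s}+C\tau\sqrt{md/L}.$$

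The square of the right side is at most $Cm^4(d/n)(d/L)$. Since $d/L\le C(1+d^2\Lambda/B)$, the theorem follows. ∎
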